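\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[A short proof of the CLT for reverse circulant matrices]
{A short proof of the central limit theorem for even polynomial statistics of reverse circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the central limit theorem of Maurya and Saha for $\Tr Q(RC_n)$, where $Q$ is an even polynomial and $RC_n$ is a random reverse circulant matrix. The assumptions are theirs: before scaling, the input variables are independent, with mean zero, variance one, a common fourth moment and uniformly bounded moments of each order. The proof consists of a cumulant expansion and one counting lemma, which needs no induction. It also gives the limiting covariance in closed form, and this corrects the value in the original statement.
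\end{abstract}

\maketitle

\section{Introduction and main results}

If a matrix has eigenvalues $\lambda_1,\ldots,\lambda_n$ and $\phi$ is a test function, then $\sum_{k=1}^n\phi(\lambda_k)$, suitably normalized, is called a linear eigenvalue statistic. This article is about the central limit theorem (CLT) for these statistics when the matrix is a random reverse circulant and $\phi$ is an even polynomial.

For Toeplitz matrices, CLTs of this kind were proved by Chatterjee \cite{chatterjee} for Gaussian entries and by Liu, Sun and Wang \cite{lsw} for general independent entries. Adhikari and Saha treated reverse circulant matrices whose entries are Gaussian \cite{as17} or smooth functions of Gaussian variables \cite{as18}. Maurya and Saha \cite{ms} then obtained the CLT under moment conditions alone, and theirs is the theorem that we reprove. Later work covers Brownian entries \cite{bms} and general patterned matrices \cite{kms24}, \cite{kms26}. The squared eigenvalues of a reverse circulant matrix are periodogram ordinates, so for i.i.d.\ entries the problem is also close to the work of Fa\"y and Soulier \cite{fs}, which uses Edgeworth expansions.

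The main step in \cite{lsw}, \cite{ms} and \cite{kms24} is to show that clusters of three or more traces are negligible in a moment computation. In \cite{lsw} this is done by repeatedly merging index vectors, following Sinai and Soshnikov \cite{ss}. In \cite{ms} it is done by a case analysis for three vectors and an induction on the size of the cluster. In \cite{kms24} a counting lemma for four circuits is extended to any number of circuits. Here we replace this step by a direct count. We solve one system of congruences from left to right and from right to left, and average the two bounds.

Let $\{x_i\}_{i\ge1}$ be independent real random variables such that
\begin{equation}\label{eqn:condition}
\E x_i=0,\quad \E x_i^2=1,\quad \E x_i^4=\E x_1^4\ \ (i\ge 1),\qquad \sup_{i\ge1}\E|x_i|^k<\infty\ \ (k\ge3).
\end{equation}
The reverse circulant matrix with input sequence $\{x_i/\sqrt n\}_{i\geq 1}$ is
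\[
RC_n=\frac1{\sqrt n}\begin{pmatrix}
x_1&x_2&\cdots&x_{n-1}&x_n\\
x_2&x_3&\cdots&x_n&x_1\\
\vdots&\vdots&&\vdots&\vdots\\
x_n&x_1&\cdots&x_{n-2}&x_{n-1}
\end{pmatrix}.
\]
For an integer $p\ge1$ and a real polynomial $Q(x)=\sum_{k=1}^da_kx^{2k}$, put
\begin{align*}
w_p&=\frac1{\sqrt n}\bigl\{\Tr (RC_n)^{2p}-\E\Tr (RC_n)^{2p}\bigr\},\\
w_Q&=\frac1{\sqrt n}\bigl\{\Tr Q(RC_n)-\E\Tr Q(RC_n)\bigr\}=\sum_{k=1}^da_kw_k.
\end{align*}
The first theorem identifies the limiting covariance.

\begin{theorem}\label{thm:cov}
Let $\{x_i\}_{i\ge1}$ be independent and satisfy \eqref{eqn:condition}. For fixed $p,q\ge1$ we have $\Cov(w_p,w_q)=\sigma_{p,q}+O(n^{-1})$, where
\begin{equation}\label{eqn:sigma}
\sigma_{p,q}=2\bigl\{(p+q)!-p!\,q!\bigr\}+(\E x_1^4-3)\,pq\,p!\,q!.
\end{equation}
\end{theorem}

The second theorem is the CLT. We read $N(0,0)$ as the point mass at zero.

\begin{theorem}\label{thm:clt}
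Let $\{x_i\}_{i\ge1}$ be independent and satisfy \eqref{eqn:condition}. For every real polynomial $Q(x)=\sum_{k=1}^da_kx^{2k}$, as $n\to\infty$,
\[
w_Q\stackrel{d}{\longrightarrow}N(0,\sigma_Q^2),\qquad \sigma_Q^2=\sum_{p,q=1}^da_pa_q\sigma_{p,q},
\]
and all moments converge. In particular, $w_p\stackrel{d}{\longrightarrow}N(0,\sigma_{p,p})$.
\end{theorem}

\begin{remark}\label{rem:correction}
The hypotheses are exactly those of Theorems 1 and 2 of \cite{ms}, but the covariance printed there is incorrect when $\min\{p,q\}\ge2$. (We refer to the arXiv version. This remark is not used in the proofs.) The printed value is
\begin{equation}\label{eqn:printed}
\sum_{k=2}^{\min\{p,q\}}c_k\,k!^2\sum_{|s|<k}(2-\mathbf 1_{\{s=0\}})h_k(s)+(\E x_1^4-1)c_1,
\end{equation}
where $c_k\,k!^2=p!\,q!\binom pk\binom qk$ and
\[
h_k(s)=\frac1{(2k-1)!}\sum_{j=0}^{k+s-1}(-1)^j\binom{2k}{j}(k+s-j)^{2k-1}.
\]
The number $h_k(s)$ is the probability that a sum of $2k-1$ independent uniform variables on $[0,1]$ lies in $[k+s-1,k+s]$. Thus $\sum_{|s|<k}h_k(s)=1$ and $h_k(0)>0$. Since $\sum_{k\ge1}\binom pk\binom qk=\binom{p+q}{p}-1$, deleting the indicator $\mathbf 1_{\{s=0\}}$ turns \eqref{eqn:printed} into \eqref{eqn:sigma}. The indicator arises in \cite{ms} because the matchings that exchange odd and even positions are left out when the alternating sum of the indices is zero.

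Here is an independent check. Let the $x_i$ be standard normal, let $n$ be odd, and put $y_j=n^{-1/2}\sum_{k=1}^nx_k\omega^{jk}$, where $\omega$ is a primitive $n$-th root of unity. Then
\[
\Tr(RC_n)^4=\sum_{j=0}^{n-1}|y_j|^4=y_0^4+2\sum_{j=1}^{(n-1)/2}|y_j|^4 .
\]
The terms on the right are independent, $y_0$ is standard normal, and the other $|y_j|^2$ are standard exponential. Hence $\Var(w_2)=\{96+40(n-1)\}/n\to40$. Formula \eqref{eqn:sigma} gives $40$, while \eqref{eqn:printed} gives $112/3$.
\end{remark}

Several of our ingredients are known. The trace formula is from \cite{as17}, and the formula for cumulants of products is due to Leonov and Shiryaev \cite{ls}. The two kinds of partitions that contribute to the covariance appear for Toeplitz matrices in \cite{lsw}. Using the constraint of a trace to remove a free index is a standard device, see \cite{bdj} and \cite{hm}, and a rank estimate is used in \cite{cfz} to bound fourth cumulants for random Littlewood polynomials. What we add is the two-sided count in the proof of Lemma \ref{lem:count} and the direct evaluation of \eqref{eqn:sigma}.

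Section \ref{sec:cov} expands all joint cumulants of the $w_p$ and obtains Theorem \ref{thm:cov} from those of order two. Section \ref{sec:clt} shows that those of higher order tend to zero, which gives Theorem \ref{thm:clt}.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

We write $[n]=\{1,\ldots,n\}$. All congruences are modulo $n$, and the constants in $O(\cdot)$ do not depend on $n$. Let
\[
A_{2p}=\Bigl\{(i_1,\ldots,i_{2p})\in[n]^{2p}:\ \sum_{t=1}^{2p}(-1)^ti_t\equiv0\Bigr\}.
\]
We have $RC_n=n^{-1/2}\sum_{i=1}^nx_iS_i$, where $S_i$ sends the unit vector $e_j$ to $e_{i+1-j}$, with subscripts modulo $n$. The product $S_{i_{2p}}\cdots S_{i_1}$ is the cyclic shift by $\sum_t(-1)^ti_t$. Its trace is $n$ on $A_{2p}$ and zero elsewhere. Therefore
\begin{equation}\label{eqn:trace}
\Tr(RC_n)^{2p}=n^{1-p}\sum_{A_{2p}}x_{i_1}\cdots x_{i_{2p}}.
\end{equation}

The joint cumulants $\kappa$ of random variables $Y_t$ with finite moments are defined recursively by
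\begin{equation}\label{eqn:moment}
\E\prod_{t\in I}Y_t=\sum_{\pi}\prod_{B\in\pi}\kappa(Y_t:t\in B),
\end{equation}
where $\pi$ runs over the partitions of the finite set $I$. We use their basic properties, for which see \cite[Chapter 3]{pt}. They are multilinear, and they vanish if the arguments split into two nonempty independent families. Those of order at least two do not change when constants are added to the arguments, and $\kappa(Y_1,Y_2)=\Cov(Y_1,Y_2)$. We write $\kappa_k(Y)$ for the cumulant with $k$ arguments equal to $Y$. It is a polynomial in the first $k$ moments of $Y$. So \eqref{eqn:condition} gives $\sup_i|\kappa_k(x_i)|<\infty$ for every $k$, and
\[
\kappa_1(x_i)=0,\qquad \kappa_2(x_i)=1,\qquad \kappa_4(x_i)=\E x_1^4-3.
\]

\begin{definition}\label{def:rows}
Fix $\ell\ge2$ and $p_1,\ldots,p_\ell\ge1$, and put $P=p_1+\cdots+p_\ell$. Cut the set $[2P]$ of \emph{positions} into consecutive intervals $R_1,\ldots,R_\ell$ of lengths $2p_1,\ldots,2p_\ell$, called \emph{rows}. Given a partition $\pi$ of $[2P]$, two distinct rows are \emph{linked} if some block of $\pi$ meets both. We call $\pi$ \emph{connected} if the resulting graph on the rows is connected. The set of connected partitions without singleton blocks is denoted by $\mathcal C$. A \emph{pair} is a block with two elements, and $|\pi|$ is the number of blocks of $\pi$.
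\end{definition}

\begin{result}[Leonov and Shiryaev \cite{ls}]\label{res:ls}
If $Y_1,\ldots,Y_{2P}$ have finite moments of all orders, then
\[
\kappa\Bigl(\prod_{t\in R_1}Y_t,\ldots,\prod_{t\in R_\ell}Y_t\Bigr)=\sum_{\pi\text{ connected}}\ \prod_{B\in\pi}\kappa(Y_t:t\in B).
\]
\end{result}

To see this, take $I$ in \eqref{eqn:moment} to be any union of rows, and sort the partitions by the connected components of their graphs. This shows that the sums over connected partitions satisfy the recursion that defines the cumulants of the row products.

For $\pi\in\mathcal C$, attach a variable $i_B$, called a \emph{label}, to each block $B$. Define linear forms with integer coefficients, and the set of their common zeros modulo $n$, by
\[
L_r=\sum_{B\in\pi}\Bigl(\sum_{t\in B\cap R_r}(-1)^t\Bigr)i_B,\qquad
Z(\pi)=\bigl\{(i_B)\in[n]^{\pi}:\ L_1\equiv\cdots\equiv L_\ell\equiv0\bigr\}.
\]
Different blocks are allowed to have equal labels.

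Now expand $\kappa(w_{p_1},\ldots,w_{p_\ell})$ by \eqref{eqn:trace} and multilinearity, and apply Result \ref{res:ls} with $Y_t=x_{i_t}$. Since the $x_i$ are independent and centred, $\kappa(x_{i_t}:t\in B)$ vanishes unless $|B|\ge2$ and $i_t$ takes a single value $i_B$ on $B$. Each row starts at an odd position, so the constraint of the $r$-th trace becomes $L_r\equiv0$. We obtain the exact formula
\begin{equation}\label{eqn:expansion}
\kappa(w_{p_1},\ldots,w_{p_\ell})=\sum_{\pi\in\mathcal C}T(\pi),\qquad
T(\pi)=n^{\frac\ell2-P}\sum_{(i_B)\in Z(\pi)}\ \prod_{B\in\pi}\kappa_{|B|}(x_{i_B}).
\end{equation}
The finite set $\mathcal C$ does not depend on $n$, and
\begin{equation}\label{eqn:bound}
T(\pi)=O\bigl(n^{\frac\ell2-P}|Z(\pi)|\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Take $\ell=2$ and $(p_1,p_2)=(p,q)$ in \eqref{eqn:expansion}, so that $P=p+q$. A fixed nonzero integer linear form in $k$ variables has $O(n^{k-1})$ zeros modulo $n$, because a congruence $cz\equiv b$ with $c\ne0$ has at most $|c|$ solutions $z\in[n]$.

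\smallskip
\noindent\textbf{Case I. Some block of $\pi$ is not a pair.}
Then $|\pi|\le P-1$. By \eqref{eqn:bound}, $T(\pi)=O(n^{-1})$ unless $|\pi|=P-1$ and both $L_1$ and $L_2$ are the zero form. The forms are zero exactly when every block has, within each row, as many odd positions as even ones. In that case a block meeting both rows has at least four elements. Hence the remaining partitions consist of one block with an odd and an even position from each row, together with odd-even pairs inside the rows. There are
\[
p^2(p-1)!\cdot q^2(q-1)!=pq\,p!\,q!
\]
of them. Each has $|Z(\pi)|=n^{P-1}$ and $T(\pi)=\E x_1^4-3$.

\smallskip
\noindent\textbf{Case II. Every block of $\pi$ is a pair.}
Then $|\pi|=P$ and $T(\pi)=n^{1-P}|Z(\pi)|$. Choose a pair $B$ that meets both rows. The label $i_B$ has coefficient $\pm1$ in each of $L_1$ and $L_2$, so there is exactly one sign $\varepsilon$ for which $L_1+\varepsilon L_2$ does not involve $i_B$. The congruence $L_1\equiv0$ determines $i_B$ from the other $P-1$ labels, and the only condition on these is $L_1+\varepsilon L_2\equiv0$. Thus $T(\pi)=1$ if $L_2=\pm L_1$, and $T(\pi)=O(n^{-1})$ otherwise.

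We have $L_2=-L_1$ exactly when every pair consists of an odd and an even position. There are $(p+q)!$ such pairings of $[2P]$, of which $p!\,q!$ are not connected. Exchanging the positions $2t-1$ and $2t$ throughout $R_2$ changes the sign of $L_2$, so equally many connected pairings have $L_2=L_1$. The two families are disjoint, since $L_1\neq0$. This case therefore contributes $2\{(p+q)!-p!\,q!\}+O(n^{-1})$.

\smallskip
Adding the two cases gives the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

We keep the notation of Section \ref{sec:cov}. The only further estimate that we need is the following.

\begin{lemma}\label{lem:count}
If $\ell\ge3$ and $\pi\in\mathcal C$, then $|Z(\pi)|\le n^{P-\frac{\ell+1}2}$.
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By \eqref{eqn:expansion}, \eqref{eqn:bound} and Lemma \ref{lem:count}, we have $\kappa(w_{p_1},\ldots,w_{p_\ell})=O(n^{-1/2})$ for $\ell\ge3$. Multilinearity and Theorem \ref{thm:cov} now give
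\[
\kappa_1(w_Q)=0,\qquad\kappa_2(w_Q)\to\sigma_Q^2,\qquad\kappa_\ell(w_Q)\to0\quad(\ell\ge3).
\]
These limits are the cumulants of $N(0,\sigma_Q^2)$. By \eqref{eqn:moment}, every moment of $w_Q$ converges to the corresponding moment of this law. The law is determined by its moments, so $w_Q$ converges to it in distribution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
A connected graph with at least three vertices has a vertex with two distinct neighbours. Rearranging the rows, while keeping the order inside each row, only permutes the congruences. So we may assume that $R_2$ is linked to both $R_1$ and $R_3$.

Call a position \emph{inner} if it is neither the smallest nor the largest element of its block. Say that a row $R$ \emph{opens} the block $B$ if $B\cap R=\{\min B\}$, and \emph{closes} $B$ if $B\cap R=\{\max B\}$. Let $m$ be the number of inner positions, $u$ the number of rows that open some block, and $v$ the number of rows that close some block. There are no singleton blocks, so $2P=2|\pi|+m$.

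For each of the $u$ rows that open a block, choose one block that it opens. The congruence of this row contains the label of the chosen block with coefficient $\pm1$. It does not contain the labels of the blocks chosen for later rows, since those blocks begin later. Hence, once the other $|\pi|-u$ labels are given, the $u$ chosen labels are determined one after another from left to right. This shows that $|Z(\pi)|\le n^{|\pi|-u}$. The same argument from right to left gives $|Z(\pi)|\le n^{|\pi|-v}$. Averaging the exponents, we get
\[
|Z(\pi)|\le n^{|\pi|-\frac{u+v}2}=n^{P-\frac{m+u+v}2}.
\]

It remains to show that $m+u+v\ge\ell+1$. Give each row one point for every inner position in it, one point if it opens some block, and one point if it closes some block. The total number of points is $m+u+v$. We use the following observation.
\begin{itemize}
\item[$(*)$] If a block $B$ meets a row $R$ and is not a pair contained in $R$, then $R$ opens $B$, closes $B$, or contains an inner position of $B$.
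\end{itemize}
Indeed, if all three fail, then $B\cap R=\{\min B,\max B\}$. As $R$ is an interval, it then contains $B$, and $B$ is a pair.

Every row is linked to another row, so by $(*)$ every row has at least one point. We finish by showing that $R_2$ has at least two. Let the block $B$ meet $R_1$ and $R_2$, and let the block $B'$ meet $R_2$ and $R_3$.

\smallskip
\noindent\textbf{Case I. $B\ne B'$.}
The row $R_2$ cannot open $B$ and cannot close $B'$. So the points that $(*)$ provides for $B$ and for $B'$ are different.

\smallskip
\noindent\textbf{Case II. $B=B'$.}
Every position in $B\cap R_2$ is inner, so we are done if there are at least two. If there is only one, then $R_2\setminus B$ has an odd number of elements and is not a union of pairs. Hence $(*)$ applies to $R_2$ and some block other than $B$, which gives a second point.

\smallskip
Thus $m+u+v\ge\ell+1$, and the lemma follows.
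\end{proof}

\end{document}
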